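# Distribution Mismatch Does Not Change the Possible Limits of Sampled Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most policy gradient implementations weight states by their visitation frequency instead of the discounted occupancy. The resulting update is known to be safe for tabular policies. Under function approximation, existing guarantees leave an error that vanishes only as the discount factor tends to one. We analyze the update with sampling noise and a constant stepsize, for log-linear policies whose features satisfy a no-aliasing condition. The condition holds for all normalized, pairwise non-parallel state features, and the optimal policy need not be representable. For every discount factor, every stepsize and almost every reward function, the policy converges almost surely to a deterministic policy. For generic features, the possible limits are exactly the policies that pass an explicit max-margin test, and this test does not involve the state distribution. The biased method therefore converges almost surely to the optimum if and only if the corrected method does. From a confident initial policy, with high probability, neither method loses value at any state, and in the absence of exact ties both select the same policy. Finally, we compute the exact coefficient of the cumulative objective error, which is where the mismatch remains visible.

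## 1 Introduction

### 1.1 Problem Description and Motivation

The gradient of a discounted return is an expectation under the discounted state distribution. On-policy implementations usually treat all collected transitions alike, so they average under the undiscounted distribution (Thomas, 2014). The resulting direction need not be the gradient of any function. When states share their features, it can lead to the worst policy (Nota and Thomas, 2020). Nevertheless, correcting the mismatch often brings no benefit in practice (Zhang et al., 2022).

Wang et al. (2025) study this discrepancy for the expected update, with sampling noise removed. For tabular policies they obtain global convergence and the exact coefficient of the $1/t$ objective error. For general parameterizations they bound the bias by a problem-dependent multiple of $1-\gamma$. This leaves the main practical case open:

*With function approximation and a fixed discount factor, does the uncorrected algorithm converge, and can it end at a policy where the corrected algorithm cannot?*

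For log-linear policies with generic non-aliased features, we show that it converges and that it cannot. Two effects combine. Sampling noise eventually makes the policy nearly deterministic. From then on, action probabilities depend exponentially on the logit gaps, so a bounded reweighting of states acts like a bounded shift of these gaps. As the gaps grow, the shift becomes negligible.

### 1.2 Related work

Laroche and Tachet des Combes (2021) prove convergence of expected tabular updates under arbitrary state weights with sufficient coverage. They conjecture that failures under function approximation come from state aliasing and do not affect expressive networks. Wu et al. (2022) and Wang et al. (2025) bound the effect of the mismatch as $\gamma\to1$. Zhang et al. (2022) and Che et al. (2023) study corrections.

Almost-sure optimality with an arbitrary constant stepsize is known for tabular bandits (Mei et al., 2024) and tabular finite-horizon MDPs (Robertson et al., 2025). Lin et al. (2025) treat bandits with linear features under reward-dependent ordering conditions. These results concern unbiased gradient estimates and give sufficient conditions for optimality. We allow mean updates that are not gradients, and we classify all limits, including suboptimal ones.

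Several of our ideas have precedents. Gradient descent on separable classification problems approaches the max-margin direction (Soudry et al., 2018), and fixed importance weights do not change that direction (Byrd and Lipton, 2019; Xu et al., 2021). There the labels are fixed and a loss decreases. Here the preferred actions change during training, and no monotone objective is available. Absorption in pure strategies is classical for constant-step learning automata (Norman, 1972). Combining attainability with a lock-in estimate is standard in stochastic approximation (Benaïm, 1999).

### 1.3 Contributions

- **Convergence and classification of limits.** The sampled update converges almost surely under any state weighting bounded above and below. For generic features, its set of possible limits does not depend on the weighting, the stepsize or the initialization (Theorem 1).
- **Improvement and selection.** From a confident policy, the update acts with high probability as a form of policy iteration that ignores the state weights (Theorem 2).
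- **Exact asymptotic coefficients.** The mismatch multiplies the cumulative objective error by an average of density ratios over the support vectors (Theorem 3). The tabular case gives the coefficients of Wang et al. (2025).

### 1.4 Organization

Section 2 defines the algorithms, and Section 3 states the results. Section 4 gives examples and limitations, and Section 5 concludes. The appendices contain the proofs.

## 2 Background

### 2.1 Policy gradient methods

**Markov decision processes.** Consider a finite episodic or continuing MDP with nonterminal states $\mathcal S$, actions $\mathcal A$ with $|\mathcal A|\ge2$, and discount factor $\gamma\in[0,1)$. The initial distribution $d_0$ is positive on $\mathcal S$. We write $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ for the discounted value, action value and advantage, and $J(\pi)=\sum_s d_0(s)V^\pi(s)$. As in Wang et al. (2025), every stationary policy terminates almost surely in the episodic case and induces an ergodic chain in the continuing case.

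**Log-linear policies.** Given features $\phi(s,a)\in\mathbb R^d$, let $\pi_\theta(a|s)\propto\exp\langle\theta,\phi(s,a)\rangle$. We abbreviate $\pi_t=\pi_{\theta_t}$ and $\psi_t(s,a)=\nabla_\theta\log\pi_{\theta_t}(a|s)$. Deterministic policies are maps $y:\mathcal S\to\mathcal A$.

### 2.2 Distribution mismatch

Let $\mu_{\pi,\gamma}(s)=\sum_n\gamma^n\mathbb P_\pi(s_n=s)$, let $\kappa_\pi=\sum_{s\in\mathcal S}\mu_{\pi,\gamma}(s)$, and let $d_{\pi,\gamma}=\mu_{\pi,\gamma}/\kappa_\pi$. Let $d_\pi$ be the normalized undiscounted occupancy in episodic tasks and the stationary distribution in continuing tasks. Both distributions are continuous in $\pi$ and uniformly positive (Wang et al., 2025, Appendix B). The normalized exact direction and the biased direction are

$$\sum_s w(s)\sum_a\nabla_\theta\pi(a|s)\,Q^\pi(s,a)$$

with $w=d_{\pi,\gamma}$ and $w=d_\pi$, respectively.

We study sampled updates

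$$\theta_{t+1}=\theta_t+\eta\sum_{s,a}Y_t(s,a)\,\psi_t(s,a).\tag{1}$$

Here $\eta>0$ is constant, and $Y_t(s,a)$ is the total credit assigned to $(s,a)$ in iteration $t$. The symbols $\mathbb E_t$ and $\mathbb P_t$ condition on the history $\mathcal F_t$ before that iteration.

**Assumption 1 (Sampling scheme).** There are constants $0<\underline w\le\overline w$, $0<h_0\le h_1$ and $C_0$, and a positive function $p$, such that the following hold for all $t,s,a$.

1. $\mathbb E_tY_t(s,a)=w_t(s)\pi_t(a|s)\,(Q^{\pi_t}(s,a)-b_t(s))$, where the weights $w_t(s)\in[\underline w,\overline w]$ and the baseline $b_t$ are $\mathcal F_t$-measurable.
2. $\mathbb E_t[\,|Y_t(s,a)|+Y_t(s,a)^2]\le C_0\,\pi_t(a|s)$.
3. For each $\nu>0$, with conditional probability at least $p(\nu)\pi_t(a|s)$,
$$\|\theta_{t+1}-\theta_t-h\psi_t(s,a)\|\le\nu\quad\text{for some }h\in[h_0,h_1].$$

On the event in item 3, we say that the step *reinforces* $(s,a)$ with tolerance $\nu$. The weights may depend arbitrarily on the past. Two standard schemes, each with a uniformly bounded baseline, are covered.

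**Minibatches from a buffer.** A buffer holds $N$ possibly dependent entries $(s_n,c_n,a_n,\hat Q_n)$, where $c_n\in[0,1]$ is a weight. Given $(\mathcal F_t,s_n,c_n)$, the action $a_n$ has law $\pi_t(\cdot|s_n)$. Given also $a_n$, the estimate $\hat Q_n$ has mean $Q^{\pi_t}(s_n,a_n)$ and bounded variance, and it exceeds $b_t(s_n)+c$ with probability at least $c$, for a fixed $c>0$. The last condition is automatic for Monte Carlo returns with positive rewards and no baseline.

The update averages $c_n(\hat Q_n-b_t(s_n))\psi_t(s_n,a_n)$ over $B$ indices drawn uniformly with replacement. We require that $w_t(s)=N^{-1}\sum_n\mathbb E_t[c_n\mathbf 1\{s_n=s\}]$ be uniformly positive. With $c_n=1$ and states drawn from $d_{\pi_t}$ or $d_{\pi_t,\gamma}$, the mean update is the biased or the normalized exact direction.

**Full episodes.** The update is $\sum_nc_n(G_n-b_t(s_n))\psi_t(s_n,a_n)$ over one episode, where $G_n$ is the discounted return from step $n$. The choice $c_n=1$ is biased, and $c_n=\gamma^n$ is corrected. Observed rewards contain independent Gaussian noise of any positive variance.

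**Proposition 1 (Standard schemes).** *Both schemes satisfy Assumption 1.*

*Proof.* See Appendix A.2. ∎

## 3 Main results

**Assumption 2 (No ties).** $A^y(s,a)\ne0$ for every deterministic $y$ and every $a\ne y(s)$.

This holds for almost every reward function, because $A^y(s,a)$ has slope one in the reward of $(s,a)$.

**Assumption 3 (No aliasing).** For $a\ne b$, let $x_{sab}=\phi(s,a)-\phi(s,b)$. For any two distinct such triples,

$$\langle x_{sab},x_{s'a'b'}\rangle<\|x_{sab}\|^2.$$

In words, an update aimed at one logit gap increases that gap more than any other.

The main example is that of **normalized state features**: $\phi(s,a)=\varphi(s)\otimes e_a$ with $\|\varphi(s)\|=1$. Assumption 3 then says exactly that $\varphi(s)\ne\pm\varphi(s')$ for $s\ne s'$. This covers tabular policies, Gaussian kernel policies, and linear heads on normalized fixed representations. State features of dimension two are allowed for any number of states.

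Assumptions 1–3 are in force throughout this section.

### 3.1 Convergence and classification of limits

Fix a deterministic policy $y$. A *deviation* is a pair $i=(s,a)$ with $a\ne y(s)$. Its feature difference and *margin* are

$$x_i=\phi(s,y(s))-\phi(s,a),\qquad m_i(\theta)=\langle\theta,x_i\rangle.$$

The set $I_y$ of deviations splits into the *inferior* ones $I_y^-$, with $A^y(i)<0$, and the *improving* ones $I_y^+$, with $A^y(i)>0$. Consider the hard-margin problem that uses only the inferior deviations:

$$W_y=\arg\min\{\|W\|^2:\ \langle W,x_i\rangle\ge1\text{ for all }i\in I_y^-\}.\tag{2}$$

We call $y$ *stable* if $I_y^-\neq\emptyset$, problem (2) is feasible, and

$$\langle W_y,x_j\rangle\ge1\quad\text{for all }j\in I_y^+.\tag{3}$$

We call it *strictly stable* if, in addition, all inequalities in (3) are strict. Denote these sets of policies by $\mathcal M$ and $\mathcal M^\circ$. They depend only on the features and on the signs of the advantages.

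**Theorem 1 (Limits under arbitrary state weights).** *For every $\gamma\in[0,1)$, $\eta>0$ and $\theta_0$:*

*(a) $\pi_t$ converges almost surely to a deterministic policy $y_\infty$.*

*(b) $\mathcal M^\circ\subseteq\{y:\mathbb P(y_\infty=y)>0\}\subseteq\mathcal M$.*

*(c) For a fixed MDP, $\mathcal M^\circ=\mathcal M$ for Lebesgue-almost every $\phi$. For normalized state features, equality holds for almost every nonsingular Gram matrix. If $|\mathcal A|=2$, it also holds for almost every choice of unit vectors in any dimension at least two.*

*Proof.* See Appendix D.1. ∎

For generic features, correcting the mismatch therefore neither removes a bad limit nor creates a good one.

**Corollary 1 (Global convergence).**

*(a) Suppose $\mathcal M^\circ=\mathcal M$. If one scheme satisfying Assumption 1 converges almost surely to the optimal policy from one initialization, then every such scheme does so from every initialization.*

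*(b) For normalized state features with $\max_s\sum_{s'\ne s}|\langle\varphi(s),\varphi(s')\rangle|<1/|\mathcal A|$, every such scheme converges almost surely to the optimal policy.*

*Proof.* See Appendix D.2. ∎

### 3.2 Improvement and selection from confident policies

Theorem 1 identifies the possible limits. We next ask which one is reached. Let $\ell_y$, $\ell_y^-$ and $\ell_y^+$ be the minima of $m_i$ over $I_y$, $I_y^-$ and $I_y^+$, with $\min\emptyset=+\infty$. Thus $\pi_\theta$ is close to $y$ exactly when $\ell_y(\theta)$ is large.

Let $\vartheta$ satisfy $\ell_y(\vartheta)>0$ for some $y$. The *margin path* from $\vartheta$ repeats the following steps.

1. Follow the steepest-ascent flow $\zeta(v)$ of the concave function $\ell_y^-$ from the current point. If $I_y^-=\emptyset$, the flow is constant. Let $v^*$ be the first time at which $\ell_y^+\le\ell_y^-$.
2. If $v^*=\infty$, stop and output $y$.
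3. Otherwise take $j=(s,a)\in I_y^+$ attaining $\ell_y^+$ at $\zeta(v^*)$. Project $\zeta(v^*)$ orthogonally onto $\{m_j=0\}$, set $y(s)=a$, and return to step 1.

Each switch improves the policy, so the path terminates. Call it *regular* if it meets no exact tie, in the following sense. At each switch, $j$ is unique and $m_j<\ell_y^-$ along $\zeta$ immediately after $v^*$. In addition, the output is strictly stable. The path does not involve the weights or the stepsize.

**Theorem 2 (Improvement and selection).** *Let $\varepsilon>0$.*

*(a) There is $L$ such that $\ell_y(\theta_0)\ge L$ implies*

$$\mathbb P\big(V^{y_\infty}(s)\ge V^y(s)\text{ for all }s\big)\ge1-\varepsilon.$$

*(b) Suppose the margin path from $\vartheta$ is regular with output $\bar y$. There are $\beta>0$ and $L_0$ such that $L\ge L_0$ and $\|\theta_0/L-\vartheta\|\le\beta$ imply $\mathbb P(y_\infty=\bar y)\ge1-\varepsilon$.*

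*The thresholds depend on the scheme only through $\eta$ and the constants and function in Assumption 1.*

*Proof.* See Appendix C. ∎

Part (a) is a statewise improvement guarantee under function approximation, and it needs no regularity. Combined with Theorem 1, it also shows that every deterministic policy maximizing $J$ among those approachable by the class is stable.

### 3.3 Exact asymptotic coefficients

A *dual solution* of (2) is a vector $\alpha\ge0$ with $W_y=\sum_{i\in I_y^-}\alpha_ix_i$ and $\sum_i\alpha_i=\|W_y\|^2$. It is unique if the active vectors $x_i$ are linearly independent.

**Theorem 3 (Exact coefficient).** *Almost surely on $\{y_\infty=y\}$, we have $\theta_t/\log t\to W_y$. If the dual solution is unique and $w_t\to w_\infty$, then also*

$$\lim_{n\to\infty}\frac1{\log n}\sum_{t<n}\big[J(y)-J(\pi_t)\big]=\frac1\eta\sum_{(s,a)\in I_y^-}\alpha_{(s,a)}\frac{\mu_{y,\gamma}(s)}{w_\infty(s)}.\tag{4}$$

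*Proof.* See Appendix D.3. ∎

Let $\sigma_y(s)=\sum_a\alpha_{(s,a)}/\|W_y\|^2$, a probability distribution on the states that carry support vectors. For the normalized exact and the biased weights, the coefficients in (4) are

$$C_{\rm e}=\frac{\kappa_y\|W_y\|^2}{\eta},\qquad C_{\rm b}=C_{\rm e}\sum_s\sigma_y(s)\frac{d_{y,\gamma}(s)}{d_y(s)}.$$

The mismatch reduces the cumulative error exactly when the last sum is below one. For tabular policies, $\alpha_i=1/|\mathcal A|$ and $\sigma_y$ is uniform. We then recover the two coefficients of Wang et al. (2025, Theorem 2), in cumulative form and for the sampled algorithm.

## 4 Examples and discussion

**Aliasing.** The following variant of the example of Nota and Thomas (2020) shows that Assumption 3 cannot be dropped. Two states share one logit $z$. An episode starts in either state with equal probability. State 1 leads to state 2, which leads to termination. The first of two actions earns an extra $r\in(1+\gamma,2)$ in state 1 and an extra $-1$ in state 2.

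Use full episodes, and let $\varsigma$ be the logistic function. The mean increment of $z$ is a fixed positive multiple of $(r-2)\varsigma'(z)$ without correction, and of $(r-1-\gamma)\varsigma'(z)$ with correction. The conditional variance is $O(\varsigma'(z))$. By Lemma 1 below, the two methods converge almost surely to opposite policies.

**Sampling noise.** Take three states with $d_0=(\frac14,\frac14,\frac12)$. States 1 and 2 lead to state 3, which leads to termination. The state features are unit vectors in the plane at angles $60^\circ$, $-60^\circ$ and $0^\circ$. The first of two actions earns an extra $-1$, $-1$ and $1$.

From $\theta_0=0$, the expected update keeps the logit gaps of the form $(z/2,z/2,z)$. It moves $z$ by a positive multiple of $w(3)\varsigma'(z)-w(1)\varsigma'(z/2)$. For small stepsizes, $z$ converges to the positive root of

$$\cosh^2(z/2)/\cosh^2(z/4)=w(3)/w(1).$$

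The right side is $4$ without correction and $2+2\gamma$ with it. The two expected updates thus reach different randomized policies.

The sampled updates behave differently. A policy that errs in exactly one state has $\langle W_y,x_j\rangle=2$, and a policy that errs in two has $\langle W_y,x_j\rangle=1/2$. The remaining two policies are not stable. Both sampled methods therefore have the same three possible limits, so item 3 of Assumption 1 cannot be dropped.

**Limitations.** From a general initialization, the probabilities of the possible limits may depend on the weights. The theorems give no useful bound on the convergence time. With small stepsizes or large batches, the iterates can follow the expected update for a very long time. We do not prove that regularity in Theorem 2(b) is generic, and we do not treat trainable features.

## 5 Conclusion

For sampled log-linear policy gradient methods with generic non-aliased features, the possible limits are determined by the feature geometry and the signs of the advantages. This holds at every discount factor and every constant stepsize. The state distribution affects the transient and an explicit asymptotic coefficient. For fixed normalized representations, this gives a precise sense in which aliasing is the source of asymptotic harm from the mismatch.

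## Appendix A. Auxiliary lemmas

### A.1 Drift, noise and tracking

The constants $c,C>0$ depend only on the MDP, the features, $\eta$ and the data of Assumption 1. They never depend on the starting parameter. Assumption 1 is conditional, so each lemma also applies from any finite stopping time.

Let $X\ge1$ bound all $\|x_{sab}\|$. Choose $c_0\in(0,1)$ such that

$$\langle x_i,x_j\rangle\le(1-c_0)\|x_j\|^2\tag{5}$$

for all $y$ and all distinct $i,j\in I_y$. We omit the subscript $y$ when the policy is fixed.

Write $\pi_t(i)=\pi_t(a|s)$ for $i=(s,a)$. Put $q_t=\sum_{i\in I}\pi_t(i)$, $q_t^+=\sum_{j\in I^+}\pi_t(j)$ and $D_t=\theta_{t+1}-\theta_t$. With the convention $x_{(s,y(s))}=0$,

$$\psi_t(s,a)=-x_{(s,a)}+\sum_b\pi_t(b|s)x_{(s,b)}.\tag{6}$$

Hence $D_t=\eta\sum_{i=(s,a)\in I}\big(\pi_t(i)\sum_bY_t(s,b)-Y_t(s,a)\big)x_i$. For every $y$, Assumption 1 gives

$$\mathbb E_tD_t=\sum_{i\in I}\lambda_{t,i}x_i,\qquad \mathbb E_t\big[\|D_t\|+\|D_t\|^2\big]\le Cq_t,\tag{7}$$

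where $\lambda_{t,i}=-\eta w_t(s)\pi_t(i)A^{\pi_t}(i)$.

We always have $\pi_t(i)\le e^{-m_i(\theta_t)}$ and $|\lambda_{t,i}|\le C\pi_t(i)$. By Assumption 2 and continuity of $A^\pi$, there is $L_*\ge0$ such that $\ell(\theta_t)\ge L_*$ implies

$$\pi_t(i)\ge e^{-m_i(\theta_t)}/|\mathcal A|\quad(i\in I),\qquad \lambda_{t,i}\ge c\,\pi_t(i)\quad(i\in I^-).\tag{8}$$

The first lemma is a standard inequality of Hájek–Rényi type.

**Lemma 1 (Noise bound).** *Let $M$ be a vector martingale with $M_0=0$ and $\mathbb E_t\|M_{t+1}-M_t\|^2\le Cz_t$, where $z_t\ge0$ is adapted. Put $S_t=\sum_{r<t}z_r$. For all $K,\xi>0$,*

$$\mathbb P(\exists t:\|M_t\|>K+\xi S_t)\le4C/(\xi K).$$

*Proof.* The martingale $N_t=\sum_{r<t}(M_{r+1}-M_r)/(K+\xi S_{r+1})$ satisfies

$$\mathbb E\|N_t\|^2\le C\int_0^\infty(K+\xi u)^{-2}du=C/(\xi K).$$

Summation by parts gives $\|M_t\|\le2(K+\xi S_t)\sup_r\|N_r\|$. Apply the maximal inequality to $N$. ∎

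Next let $\mathcal X$ be a nonempty finite set of vectors, and let $f(\theta)=\min_{x\in\mathcal X}\langle\theta,x\rangle$. Its superdifferential is

$$\partial f(\theta)=\{x\in\operatorname{conv}\mathcal X:\langle\theta,x\rangle=f(\theta)\}.$$

We use the following facts from Brézis (1973, Chapter III). The inclusion $\dot\zeta\in\partial f(\zeta)$ has a unique Lipschitz solution $\zeta_\theta$ from each $\theta$. The map $\theta\mapsto\zeta_\theta(v)$ is nonexpansive, and $\frac d{dv}f(\zeta)=\|\dot\zeta\|^2$ almost everywhere.

Let $g$ be the minimum-norm point of $\operatorname{conv}\mathcal X$. Then $v\mapsto vg$ is the solution from $0$. Using also the homogeneity of $f$, we obtain

$$f(\zeta_\theta(v))\ge f(\theta)+\|g\|^2v,\qquad\|\zeta_\theta(v)-vg\|\le\|\theta\|,\qquad\zeta_{L\theta}(Lv)=L\zeta_\theta(v).\tag{9}$$

**Lemma 2 (Tracking).** *Suppose that $\theta_t=\theta_0+\sum_{r<t}\lambda_r\bar x_r+e_t$ for $t\le T$. Suppose also that, for $r<T$,*

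$$0\le\lambda_r\le C,\qquad\bar x_r\in\operatorname{conv}\mathcal X,\qquad\langle\theta_r,\bar x_r\rangle\le f(\theta_r)+C.$$

*Put $v_t=\sum_{r<t}\lambda_r$ and $\bar e_t=\max_{r\le t}\|e_r\|$. Then, for $t\le T$,*

$$\|\theta_t-\zeta_{\theta_0}(v_t)\|\le\bar e_t+C'\sqrt{v_t(1+\bar e_t)},$$

*where $C'$ depends only on $C$ and $\mathcal X$.*

*Proof.* Let $\bar\theta(v)$ interpolate the points $\theta_r-e_r$ linearly at the times $v_r$. On $[v_r,v_{r+1}]$, we have $\langle\bar\theta,\bar x_r\rangle\le f(\bar\theta)+C''(1+\|e_r\|)$. Moreover,

$$\langle\bar\theta,\dot\zeta\rangle\ge f(\bar\theta),\qquad\langle\zeta,\bar x_r\rangle\ge f(\zeta)=\langle\zeta,\dot\zeta\rangle.$$

Therefore

$$\tfrac12\tfrac d{dv}\|\bar\theta-\zeta\|^2=\langle\bar\theta-\zeta,\bar x_r-\dot\zeta\rangle\le C''(1+\|e_r\|).$$

Integrating proves the claim. ∎

Unless stated otherwise, $\zeta$ and $g$ now refer to $\mathcal X=\{x_i:i\in I^-\}$. If $I^-=\emptyset$, take $g=0$ and $\zeta$ constant. If $I^-\neq\emptyset$, problem (2) is feasible exactly when $g\ne0$, and then $W_y=g/\|g\|^2$. This is the case whenever $\ell(\theta)>0$ for some $\theta$.

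### A.2 Proof of Proposition 1

For the buffer, item 1 follows by conditioning, and item 2 follows from Jensen's inequality. Since $w_t(s)\ge\underline w$, some index $n$ satisfies $\mathbb P_t(s_n=s,\ c_n\ge\underline w/2)\ge\underline w/2$. Given this event, $a_n=a$ with probability $\pi_t(a|s)$. By the variance bound, $\hat Q_n-b_t(s)$ then lies in a fixed interval $[c,C]$ with probability at least $c/2$. All $B$ draws select $n$ with probability $N^{-B}$. This proves item 3, even with tolerance zero.

For full episodes, item 1 follows from the Markov property. The weight $w_t(s)$ is the expected weighted number of visits to $s$. It is at least $d_0(s)$. It is bounded because episode lengths have geometric tails uniformly over policies (Wang et al., 2025, Appendix A).

The credit $Y_t(s,a)$ vanishes unless $(s,a)$ is visited, which has probability at most $C\pi_t(a|s)$. Given a first visit, its second moment is bounded, again by the geometric tails. This proves item 2.

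For a suitable fixed $H$, the episode starts with $(s,a)$ and lasts at most $H$ steps with probability at least $d_0(s)\pi_t(a|s)/2$. Given such a trajectory, $(G_n)$ is Gaussian with bounded mean, and its covariance belongs to a finite list of nonsingular matrices. For any $\nu'>0$, there is thus a uniformly positive probability that $G_0-b_t(s)\in[1,2]$ and $|G_n-b_t(s_n)|\le\nu'$ for all $n\ge1$. Taking $\nu'=\nu/(\eta HX)$ proves item 3. ∎

## Appendix B. Dynamics near deterministic policies

### B.1 Reaching a confident policy

**Lemma 3.** *For each $L>0$ there is $p_L>0$ such that, from any $\theta_0$, the iterates reach $\bigcup_y\{\ell_y\ge L\}$ with probability at least $p_L$.*

*Proof.* Assumption 3, applied to $(s,a,b)$ and $(s,b',b)$, gives $\langle x_{sab},x_{sab'}\rangle>0$ for distinct $a,b,b'$. Also $x_{sab}\ne0$. Let $c_1>0$ be a lower bound for these inner products, including the case $b=b'$.

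Fix a state $s$ and a currently most likely action $a$. Reinforcing $(s,a)$ with tolerance $\nu$ increases every gap $\langle\theta,x_{sab}\rangle$ by at least

$$h_0c_1(1-\pi(a|s))-X\nu.$$

While the smallest gap lies in $[0,L]$, we have $1-\pi(a|s)\ge e^{-L}/|\mathcal A|$ and $\pi(a|s)\ge1/|\mathcal A|$. Choose $\nu$ small in terms of $L$. A bounded number of consecutive reinforcements then raises all these gaps to at least $L$. This has probability bounded below and moves $\theta$ by at most some $U(L)$, uniformly in the starting point.

Enumerate the states as $1,\dots,n$. Define targets backwards by $L_n=L$ and $L_k=L+X\sum_{r>k}U(L_r)$. Apply the procedure to states $1,\dots,n$ in turn, with these targets. The later moves cannot push the gaps of an earlier state below $L$. ∎

### B.2 Motion before a switch

We say that $j\in I^+$ *leads by $\Gamma$* if $m_i\ge m_j+\Gamma$ for all $i\in I\setminus\{j\}$.

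**Lemma 4 (Gaining a lead).** *For all $\Gamma,\Gamma'>0$ there are $L_1,H,p_1>0$ with the following property. Suppose $\ell(\theta_0)\ge L_1$ and $\ell^+(\theta_0)\le\ell^-(\theta_0)+\Gamma'$. Then, with probability at least $p_1$, an improving deviation leads by $\Gamma$ at some time $\tau$ with $\sum_{t<\tau}q_t\le H$.*

*Proof.* Let $j$ attain $\ell^+(\theta_0)$, so that $m_i-m_j\ge-\Gamma'$ for all $i$. Fix $\nu\in(0,1)$ with

$$3\nu<h_0\|x_j\|,\qquad 12X\nu\le h_0c_0\|x_j\|^2.$$

Let $\tau$ be the first $t$ with $\sum_{r<t}\|D_r\|>\nu$. Before $\tau$, every action probability is within a factor $e^X$ of its initial value. Hence $q_t\le e^Xq_0$ and $\pi_t(j)\ge ce^{-\Gamma'}q_0$.

By (7) and Markov's inequality, $\mathbb P(\tau\le N)\le CNq_0/\nu$. Take $N=\lfloor\nu/(2Cq_0)\rfloor$. This probability is then at most $1/2$, and $N\ge\nu/(4Cq_0)$ if $L_1$ is large.

For $t<N$, consider the event that $\tau>t$ and step $t$ reinforces $j$ with tolerance $\nu$. By (6), $\|\psi_t(j)+x_j\|\le Xq_t$. For large $L_1$, the event therefore implies $\|D_t+hx_j\|\le2\nu$, and so $\tau=t+1$. These events are thus disjoint. Their union has probability at least

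$$N\cdot\tfrac12\cdot p(\nu)\,ce^{-\Gamma'}q_0,$$

which is bounded below independently of $\theta_0$.

On this union, $\|\theta_\tau-\theta_0+hx_j\|\le3\nu$. By (5), every difference $m_i-m_j$ with $i\ne j$ has grown by at least $h_0c_0\|x_j\|^2/2$. Also $\sum_{t<\tau}q_t\le C$, and $\ell$ has decreased by at most $C$. A bounded number of repetitions produces a lead of $\Gamma$. Enlarge $L_1$ so that the argument applies in every repetition. ∎

Define

$$\lambda_t=\sum_{i\in I^-}\lambda_{t,i},\qquad v_t=\sum_{r<t}\lambda_r,\qquad e_t=\theta_t-\theta_0-\sum_{r<t}\sum_{i\in I^-}\lambda_{r,i}x_i.$$

**Lemma 5 (Following the margin flow).** *Fix $\Gamma,\xi,\varepsilon>0$. Let $T$ be the first time at which an improving deviation leads by $\Gamma$. There are $L_0,K$ such that, if $\ell(\theta_0)\ge L_0$, the following holds with probability at least $1-\varepsilon$. For every finite $t\le T$,*

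$$\|\theta_t-\zeta_{\theta_0}(v_t)\|+\|e_t\|+\sum_{r<t}q_r^+\le K+\xi v_t,\tag{10}$$

$$\ell(\theta_t)\ge\ell(\theta_0)-K+\tfrac12\|g\|^2v_t.\tag{11}$$

*Moreover, $v_t\to\infty$ if $T=\infty$.*

*Proof.* We may assume that $\ell$ is positive somewhere. Let $\xi_1\in(0,1)$ be small, and put $\mathcal O=\{\ell^+\le\ell^-+\Gamma'\}$. By (8), we can choose $\Gamma'$ so that $q_t^+\le\xi_1\lambda_t$ whenever $\theta_t\notin\mathcal O$ and $\ell(\theta_t)\ge L_*$. Take $L_1\ge L_*$, $H$ and $p_1$ from Lemma 4. Let $T'$ be the minimum of $T$ and the first time at which $\ell<L_1$.

*Time spent in $\mathcal O$.* Put $Z=\sum_{t<T'}q_t\mathbf 1\{\theta_t\in\mathcal O\}$. The first $t$ whose term takes this sum above $nH$ is a stopping time, and $\theta_t\in\mathcal O$ at that time. Lemma 4 gives

$$\mathbb P(Z>(n+1)H)\le(1-p_1)\,\mathbb P(Z>nH).$$

Hence there is a constant $Z_0$ such that $Z\le Z_0$ with probability at least $1-\varepsilon/2$. On this event, for $t\le T'$,

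$$\sum_{r<t}q_r^+\le Z_0+\xi_1v_t,\qquad\sum_{r<t}q_r\le Z_0+Cv_t.\tag{12}$$

*Tracking.* The error $e_t$ is the sum of the martingale $\sum_{r<t}(D_r-\mathbb E_rD_r)$ and the drift of the improving deviations. Apply Lemma 1 with $z_r=q_r$, and use (12). Outside a further event of probability $\varepsilon/2$, we obtain

$$\|e_t\|\le K_1+C\xi_1v_t\qquad(t\le T').$$

If $I^-\ne\emptyset$, put $\bar x_t=\sum_{i\in I^-}\lambda_{t,i}x_i/\lambda_t$. By (8), for $t<T'$,

$$\langle\theta_t,\bar x_t\rangle-\ell^-(\theta_t)\le C\sum_{i\in I^-}(m_i-\ell^-)e^{-(m_i-\ell^-)}\le C.$$

Lemma 2 now yields

$$\|\theta_t-\zeta_{\theta_0}(v_t)\|\le K_2+\xi_2v_t,\qquad\xi_2=C\sqrt{\xi_1}.$$

This also holds if $I^-=\emptyset$, since then $v_t=0$. For small $\xi_1$, we have proved (10) up to $T'$.

*The smallest margin.* Fix $t\le T'$. Let $r\le t$ be the last time outside $\mathcal O$, or $r=0$ if there is none. Then $v_t-v_r\le C(1+Z_0)$. Outside $\mathcal O$ we have $\ell=\ell^-$, so (9) gives

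$$\ell(\theta_r)\ge\ell(\theta_0)+\|g\|^2v_r-X(K_2+\xi_2v_r).$$

This is also true for $r=0$. Furthermore, $\|\theta_t-\theta_r\|\le X(v_t-v_r)+2(K_2+\xi_2v_t)$. Hence

$$\ell(\theta_t)\ge\ell(\theta_0)-K_3+(\|g\|^2-3X\xi_2)v_t.$$

If $I^-\neq\emptyset$, then $g\neq0$, and we choose $\xi_1$ so that $3X\xi_2\le\|g\|^2/2$. Otherwise $v_t=0$. This proves (11) up to $T'$. Taking $L_0=L_1+K$ then forces $T'=T$.

Finally, suppose that $T=\infty$ and $v_t$ is bounded. Then $\theta_t$ is bounded by (10), so $q_t$ is bounded below. This contradicts (12). ∎

### B.3 Completing a switch

Let $j=(s,a)\in I_y^+$, and let $y'$ be $y$ with its action at $s$ replaced by $a$. Put $\Delta^\pi=Q^\pi(s,a)-Q^\pi(s,y(s))$.

Suppose that $\pi$ is a mixture of $y$ and $y'$ at $s$. Let $N^\pi\in[1,(1-\gamma)^{-1}]$ be the expected discounted number of visits to $s$, starting from $s$. Apply the performance difference lemma (Kakade and Langford, 2002) in both directions:

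$$N^\pi\pi(a|s)A^y(j)=V^\pi(s)-V^y(s)=N^y\pi(a|s)\Delta^\pi.$$

Thus, along the whole segment of mixtures,

$$\Delta^\pi\ge(1-\gamma)A^y(j)>0.\tag{13}$$

In particular, the reverse deviation $(s,y(s))$ is inferior for $y'$. By policy improvement, $V^{y'}\ge V^y$ and $J(y')>J(y)$.

Put $\delta=c_0/4$, $n_j=x_j/\|x_j\|^2$ and $P_j\theta=\theta-(1+\delta)m_j(\theta)n_j$. Suppose that $m=m_j(\theta)\ge0$ and that $j$ leads by $\Gamma\ge0$ at $\theta$. For $0\le u\le(1+\delta)m$ and $i\ne j$, inequality (5) shows that at the point $\theta-un_j$,

$$m_i-|m_j|\ge\Gamma+c_0u-2(u-m)_+\ge\Gamma+c_0u/2.\tag{14}$$

For $u\ge m$, the reverse deviation has $y'$-margin $u-m=|m_j|$. Every other deviation has $y'$-margin at least $m_i$. Consequently,

$$\ell_{y'}(P_j\theta)=\delta m.\tag{15}$$

**Lemma 6 (Switching).** *For all $\xi,\varepsilon>0$ there are $\Gamma,K$ with the following property. Suppose $m=m_j(\theta_0)\ge0$ and $j$ leads by $\Gamma$. Then there is a stopping time $\tau$ such that, with probability at least $1-\varepsilon$, it is finite and*

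$$\|\theta_\tau-P_j\theta_0\|\le K+\xi m.$$

*Proof.* Put $z_t=\pi_t(a|s)\pi_t(y(s)|s)$ and $o_t=q_t-\pi_t(j)$. Consider the region

$$\mathcal U=\{m_i-|m_j|\ge\Gamma_1\text{ for all }i\ne j\}.$$

In $\mathcal U$, the most likely action at $s$ is $a$ or $y(s)$. Hence $z_t\ge e^{-|m_j|}/|\mathcal A|^2$, and so $o_t\le Ce^{-\Gamma_1}z_t$.

The policy $\pi_t$ is within $O(o_t)$ of a mixture of $y$ and $y'$. For large $\Gamma_1$, (7) and (13) therefore give

$$\mathbb E_tD_t=-\omega_tn_j+O(o_t),\qquad \omega_t=\eta w_t(s)\|x_j\|^2z_t\Delta^{\pi_t}\in[cz_t,Cz_t].$$

Applying the moment bound in (7) to both $y$ and $y'$ gives $\mathbb E_t\|D_t\|^2\le Cz_t$ in $\mathcal U$.

Let $u_t=\sum_{r<t}\omega_r$. Let $\tau$ be the first time at which $\theta_t\notin\mathcal U$ or $u_t\ge(1+\delta)m$. Put $\xi_1=\min\{\xi/2,c_0/(4X)\}$, and choose $\Gamma_1$ so large that the $O(o_t)$ term is at most $\xi_1\omega_t/2$. By Lemma 1, there is $K_1$ such that, with probability at least $1-\varepsilon$,

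$$\|\theta_t-\theta_0+u_tn_j\|\le K_1+\xi_1u_t\qquad(t\le\tau).$$

Take $\Gamma=\Gamma_1+2XK_1$. By (14), the iterates cannot leave $\mathcal U$ while $u_t<(1+\delta)m$. If $\tau$ were infinite, then $\theta_t$ would be bounded and $\omega_t$ bounded below, which is impossible. Hence $0\le u_\tau-(1+\delta)m\le C$, and the claim follows. ∎

With $\xi=\delta/(2X)$, Lemma 6 and (15) give

$$\ell_{y'}(\theta_\tau)\ge\delta m/2-XK.\tag{16}$$

## Appendix C. Proofs for Section 3.2

The arguments in this appendix establish convergence on the stated events directly. They do not use Theorem 1.

### C.1 Proof of Theorem 2(a)

We prove the following by downward induction on $J(y)$. For each $\varepsilon>0$, if $\ell_y(\theta_0)$ is large enough, then with probability at least $1-\varepsilon$ the policy converges to a deterministic $y_\infty$ with $V^{y_\infty}\ge V^y$.

Let $L'$ be a threshold that works with error $\varepsilon/3$ for all policies of larger objective value. Take $\Gamma$ from Lemma 6 with $\xi=\delta/(2X)$ and error $\varepsilon/3$, large enough for all $j\in I_y^+$. Apply Lemma 5 with this $\Gamma$ and error $\varepsilon/3$.

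If $T=\infty$, then (11) gives $\pi_t\to y$. Otherwise some $j$ leads by $\Gamma$ at time $T$, with margin at least $\ell_y(\theta_0)-K$. If $\ell_y(\theta_0)$ is large, (16) shows that the iterates then reach $\{\ell_{y'}\ge L'\}$. Since $V^{y'}\ge V^y$ and $J(y')>J(y)$, the induction hypothesis applies. ∎

### C.2 Proof of Theorem 2(b)

At a switch of the margin path, $m=m_j(\zeta(v^*))$ is positive, and $j$ leads by $0$. By (14), the reverse deviation is the unique deviation of smallest $y'$-margin on the segment from the projection of $\zeta(v^*)$ to $P_j\zeta(v^*)$. This deviation is inferior and has feature difference $-x_j$. The next flow therefore begins by traversing this segment.

We may thus start the next stage at $P_j\zeta(v^*)$. Every stage then starts at a point $\vartheta$ with $\ell_y(\vartheta)>0$. We prove the assertion for these points by backward induction over the stages.

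Write $\zeta=\zeta_\vartheta$. On the event of Lemma 5, nonexpansiveness and (9) give

$$\|\theta_t/L-\zeta(v_t/L)\|\le\beta+K/L+\xi v_t/L\qquad(t\le T).\tag{17}$$

*The last stage.* If $I^+=\emptyset$, then $T=\infty$. Otherwise $\ell^+-\ell^-$ is positive along $\zeta$. By (9) and strict stability it grows linearly, so it is at least $c(1+v)$ for some $c>0$ depending on the path. For small $\beta,\xi$ and large $L$, (17) rules out any lead. Hence $T=\infty$, and $\pi_t\to y$ by (11).

*An earlier stage.* Let $\beta'$ be the tolerance required by the next stage for error $\varepsilon/3$. Apply Lemma 6 with error $\varepsilon/3$ and a slope $\xi'$ satisfying $\xi'(m+1)\le\beta'/3$. This fixes $\Gamma$. By regularity, every sufficiently small $h>0$ has three properties:

- $\ell^+>\ell^-$ along $\zeta$ for $0\le v\le v^*-h$;
- $j$ is the unique improving deviation of smallest margin for $|v-v^*|\le2h$, $v\ge0$;
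- $j$ has a strictly positive lead at $\zeta(v^*+h)$.

Apply Lemma 5 with error $\varepsilon/3$, taking $\beta,\xi$ small and then $L$ large. The increments of $v_t$ are bounded, and $v_t\to\infty$ if $T=\infty$. By (17) and the three properties, $T$ is finite, $|v_T/L-v^*|\le2h$, and the deviation leading at $T$ is $j$. This includes the case $I^-=\emptyset$, where $v_t=v^*=0$.

By reducing $h,\beta,\xi$, we can make $\theta_T/L$ as close to $\zeta(v^*)$ as required. For large $L$, Lemma 6 then brings $\theta_t/L$ within $\beta'$ of $P_j\zeta(v^*)$. This completes the induction. ∎

## Appendix D. Proofs for Sections 3.1 and 3.3

### D.1 Proof of Theorem 1

*Part (a).* Let $E$ be the event that $\pi_t$ converges to a deterministic policy. Choose $L$ from Appendix C.1 with $\varepsilon=1/2$, valid for all $y$. By Lemma 3, $\mathbb P(E|\mathcal F_t)\ge p_L/2$ for every $t$. Lévy's zero–one law gives $\mathbb P(E|\mathcal F_t)\to\mathbf 1_E$ almost surely. Hence $\mathbb P(E)=1$.

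*Part (b): every possible limit is stable.* Fix $y$. Take $\Gamma$ from Lemma 6 with $\xi=\delta/(2X)$ and $\varepsilon=1/2$. Let $E_n=\{\ell_y(\theta_t)>0\text{ for all }t\ge n\}$. Almost surely on $E_n$, we have $\mathbb P(E_n|\mathcal F_t)\to1$.

Suppose that at some time $t\ge n$ the margin $\ell_y(\theta_t)$ is large and an improving deviation leads by $\Gamma$. Then (16) gives $\mathbb P(E_n|\mathcal F_t)\le1/2$. Hence, almost surely on $\{y_\infty=y\}$, such leads occur only finitely often.

Now restart Lemma 5 at a deterministic time $n$. The probability that $y_\infty=y$, but either $\ell(\theta_n)<L_0$ or the restarted $T$ is finite, tends to zero as $n\to\infty$. Restarting changes $v_t$, $e_t$ and $\sum_{r<t}q_r^+$ only by finite amounts independent of $t$. Since $\varepsilon$ and $\xi$ are arbitrary, (9) and (10) show that, almost surely on $\{y_\infty=y\}$,

$$v_t\to\infty,\qquad\frac{\theta_t}{v_t}\to g,\qquad\frac{e_t}{v_t}\to0,\qquad\frac1{v_t}\sum_{r<t}q_r^+\to0.\tag{18}$$

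Suppose that this event has positive probability. Then $I^-\ne\emptyset$, and (2) is feasible. If some $j\in I^+$ had $\langle g,x_j\rangle<\|g\|^2$, then $\ell^-(\theta_t)-m_j(\theta_t)\to\infty$. By (8), $q_t^+/\lambda_t\to\infty$, contradicting the last limit in (18). Thus $y\in\mathcal M$.

*Part (b): every strictly stable policy is a possible limit.* Let $y\in\mathcal M^\circ$. The flow from $g$ is $(1+v)g$, so the margin path from $g$ is regular with output $y$. By Theorem 2(b), it suffices to reach $\{\|\theta-Lg\|\le\beta L\}$ with positive probability, for some large $L$.

At step $t$, choose a state $s$ that contains a deviation of smallest margin. Require that the step reinforce $(s,y(s))$ with tolerance $2^{-t}$. Any fixed number of these requirements is met with positive probability. By (6), the step then equals $\lambda_t'\bar x_t$ up to an error $2^{-t}$. Here $\lambda_t'=h(1-\pi_t(y(s)|s))$, and $\bar x_t$ averages the vectors $x_{(s,b)}$, $b\neq y(s)$, with weights proportional to $e^{-m_{(s,b)}}$. In particular,

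$$\langle\theta_t,\bar x_t\rangle\le\ell(\theta_t)+|\mathcal A|.$$

Apply Lemma 2 with $\mathcal X=\{x_i:i\in I_y\}$. By stability, the minimum-norm point of this larger convex hull is still $g$. With $v_t'=\sum_{r<t}\lambda_r'$, we obtain

$$\|\theta_t-v_t'g\|\le\|\theta_0\|+2+C\sqrt{v_t'}.$$

While $v_t'\le L$, the parameter stays in a fixed ball, so $\lambda_t'$ is bounded below. Hence $v_t'$ enters $[L,L+h_1]$ within a deterministic number of steps. At that time $\|\theta_t-Lg\|=O(\sqrt L)$, which is at most $\beta L$ for large $L$.

*Part (c).* Fix $y$ and $j\in I_y^+$. Problem (2) does not involve $\phi(j)$. When $I_y^-\neq\emptyset$ and (2) is feasible, $W_y\ne0$, so the equality $\langle W_y,x_j\rangle=1$ confines $\phi(j)$ to a hyperplane. Fubini's theorem and a finite union prove the first claim.

For normalized features with two actions, (2) does not involve $\varphi(s)$, where $s$ is the state of $j$. A hyperplane meets the unit sphere in a null set, so the same argument applies.

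For linearly independent state features, the Gram matrix $G$ of $(x_i)_{i\in I_y}$ is positive definite. If $F$ is the support of the dual solution, then

$$\langle W_y,x_j\rangle=G_{jF}G_{FF}^{-1}\mathbf 1.$$

For each fixed $F$, this is a rational function of the inner products of the state features. At orthonormal features it equals $n/(n+1)$, where $n$ counts the elements of $F$ at the state of $j$. It is therefore not identically one, and it equals one only on a null set. ∎

### D.2 Proof of Corollary 1

Part (a) follows from Theorem 1. For (b), we show that every deviation of a stable policy carries positive dual weight. This is the phenomenon of support vector proliferation (Hsu et al., 2021).

Let $\rho<1/|\mathcal A|$ be the maximum in the statement. Let $y$ be stable with dual solution $\alpha$, extended by zero to $I_y^+$. Evaluate all margins at $W_y$. Then $m_i\ge1$ for all $i$, with equality when $\alpha_i>0$. Put

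$$U_s=\sum_a\alpha_{(s,a)},\qquad u_s=\sum_a\alpha_{(s,a)}(e_{y(s)}-e_a).$$

The logit vector at $s$ is $u_s+r_s$, where $r_s=\sum_{s'\ne s}\langle\varphi(s),\varphi(s')\rangle u_{s'}$.

Let $\Omega=\max_{(s,a)\in I_y}(U_s+\alpha_{(s,a)})$. This is the largest difference between two coordinates of any $u_s$, so coordinates of $r_s$ differ by at most $\rho\Omega$. A maximizing deviation has positive dual weight. Hence $1\ge(1-\rho)\Omega$, and $\rho\Omega\le\chi:=\rho/(1-\rho)$.

Suppose that $\alpha_j=0$ for some deviation $j$ at state $s$. Then $1\le m_j\le U_s+\chi$. Every deviation $i$ at $s$ with $\alpha_i>0$ satisfies $0\ge m_i-m_j\ge\alpha_i-\chi$. There are at most $|\mathcal A|-2$ such deviations, so $1\le(|\mathcal A|-1)\chi$. This contradicts $\rho<1/|\mathcal A|$.

Hence $I_y^+=\emptyset$, and $y$ is optimal. Theorem 1 completes the proof. ∎

### D.3 Proof of Theorem 3

Work on the event where (18) holds. By (8),

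$$v_{t+1}-v_t=\lambda_t=\exp\big(-(\|g\|^2+o(1))v_t\big).$$

The increments of $e^{bv_t}$ therefore tend to infinity if $b>\|g\|^2$, and to zero if $0<b<\|g\|^2$. It follows that $v_t/\log t\to\|g\|^{-2}=\|W_y\|^2$. Hence $\theta_t/\log t\to g/\|g\|^2=W_y$.

For $i\in I^-$, put $v_{t,i}=\sum_{r<t}\lambda_{r,i}$. These sequences are eventually increasing, and (18) gives $\sum_iv_{t,i}x_i/\log t\to W_y$. Thus the vectors $(v_{t,i}/\log t)_i$ are bounded, and each of their limit points is a dual solution. By uniqueness, $v_{t,i}/\log t\to\alpha_i$.

Finally, the performance difference lemma gives

$$J(y)-J(\pi_t)=-\sum_{i=(s,a)\in I}\mu_{\pi_t,\gamma}(s)\pi_t(i)A^y(i).$$

Since $\pi_t\to y$ and $w_t\to w_\infty$, the right side equals

$$\sum_{i=(s,a)\in I^-}\Big(\frac{\mu_{y,\gamma}(s)}{\eta w_\infty(s)}+o(1)\Big)\lambda_{t,i}+O(q_t^+).$$

Sum over $t<n$ and divide by $\log n$. The contribution of $q_t^+$ vanishes by (18), which proves (4). ∎
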